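# THE CRITICAL EXPONENT FOR BEST ENTROPY ESTIMATES OF SMOOTH DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative $C^\infty$ density on the $d$-dimensional torus or cube is estimated from its trigonometric or algebraic moments by maximizing the Boltzmann–Shannon entropy. The density is allowed to vanish. It is shown that the estimates converge in $L_p$ for every such density if and only if $1-1/p<2/d$ on the torus, and if and only if $1-1/p<1/d$ on the cube. At the critical exponent, convergence persists if the density has no zero of infinite order, but a single such zero can destroy it. On the torus with $d\ge3$, for a generic smooth density carried by a given nondense open set, a subsequence of the estimates has exponentially high peaks outside the support. The exact upper growth rate of the norms is found. The convergence proof rests on the Ohsawa–Takegoshi extension theorem.

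**Key words.** moment problem, maximum entropy, norm convergence, critical exponent, plurisubharmonic function, Bergman kernel

**AMS subject classifications.** primary 44A60, 41A17; secondary 32U05, 90C25, 94A17

## 1. Introduction.

Let $S$ be the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ or the cube $[0,1]^d$, with normalized Lebesgue measure $\mu$. By a *smooth density* we mean a nonnegative $C^\infty$ function on $S$ that is not identically zero. Fix a compact convex set $K=-K\subset[-1,1]^d$ with nonempty interior. We consider the two classical families of moments.

**(T)** $S=\mathbb T^d$, and $V_n$ consists of the real trigonometric polynomials with frequencies in $nK$. Put $\nu:=d$.

**(A)** $S=[0,1]^d$, the set $K$ is symmetric in each coordinate, and $V_n$ is spanned by the monomials $t^\alpha$ with $\alpha\in nK$. Put $\nu:=2d$.

Spherical frequency cutoffs, total degree and maximum degree are all included. The $n$th best entropy estimate of a smooth density $\bar x$ is the solution $x_n$ of

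$$(\mathrm P_n)\qquad\begin{cases}\text{minimize}&\displaystyle\int_S x\log x\,d\mu\\[1mm] \text{subject to}&\displaystyle\int_S(x-\bar x)g\,d\mu=0\quad\text{for all }g\in V_n,\\[1mm] &0\le x\in L_1(S,\mu).\end{cases}$$

The basic question is in what sense $x_n$ approaches $\bar x$. Weak-star and weak convergence were obtained in [14] and [6]. Borwein and Lewis [4] proved convergence in $L_1$ norm, and this was extended to other entropies in [7] and [17]. They also proved uniform convergence in one variable for sufficiently smooth, strictly positive densities; see [1], [3] and [9] for related results. For the Boltzmann–Shannon entropy these stronger theorems approximate $\log\bar x$ by polynomials, and so need $\bar x$ to be bounded away from zero. Yet images and electron densities [11] typically contain large, essentially empty regions. Without positivity, it is observed in [4] that uniform boundedness of $(x_n)$ would give convergence in every $L_p$ with $p<\infty$, and the problem of establishing such a bound is left open. We know of no published unconditional result for $p>1$ when $\bar x$ has zeros.

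We determine, in every dimension, the $L_p$ norms in which the estimates of all smooth densities converge. Write $1/p+1/p'=1$. The condition is

$$p'>\nu/2. \tag{1}$$

This gives the following ranges.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| torus | $p\le\infty$ | $p<\infty$ | $p<3$ | $p<d/(d-2)$ |
| cube | $p<\infty$ | $p<2$ | $p<3/2$ | $p<d/(d-1)$ |

When (1) fails, some smooth density with exactly one zero has estimates that are unbounded in $L_p$. In particular, the uniform bound contemplated in [4] can fail for a smooth density on $[0,1]$. For densities without zeros of infinite order, such as real analytic ones, convergence extends to $p'=\nu/2$.

On the torus with $d\ge3$ the failure can be exponential, and we compute its generic rate. For example, let $K$ be the unit ball or cube in $\mathbb R^3$. In the sense of Baire category, most smooth densities supported in the half $|s_1|\le\pi/2$ of $\mathbb T^3$ satisfy

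$$\limsup_{n\to\infty}\|x_n\|_\infty^{1/n}=1+\sqrt2 .$$

Spurious maxima have been observed in crystallographic maximum entropy maps computed from known densities [13]. We do not claim that they have the same cause as the peaks found here.

The exponent has a simple explanation. On the torus, a peak of $x_n$ with mass $m$, at which $\log x_n$ has second derivatives of size $\kappa$, has $L_p$ norm about $m\kappa^{d/(2p')}$. It turns out that the moments of a smooth density permit $\kappa$ to be about $1/m$, and not much more. The difficulty is that $m$ may be exponentially small in $n$ and the zero set of $\bar x$ may be arbitrary.

Section 2 collects some real-variable estimates. In §3 we bound $\kappa$ in terms of $m$ by constructing a test polynomial for the constraints in $(\mathrm P_n)$ as a Bergman kernel. Convergence follows in §4, the peaks are constructed in §5, and §6 draws the consequences together.

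## 2. Preliminary estimates.

We first move case (A) to the torus by the substitution $t_j=\sin^2(s_j/2)$. Call a function on $\mathbb T^d$ *even* if it is even in each variable. Smooth functions on the cube correspond exactly to even smooth functions on the torus, as one sees from Chebyshev expansions and Markov's inequality. The admissible monomials span the even trigonometric polynomials with frequencies in $nK$. The measure becomes

$$d\mu=\prod_j\tfrac14|\sin s_j|\,ds.$$

If $\bar x$ is even, imposing all the trigonometric constraints gives the same estimate as imposing the even ones, by symmetry and uniqueness.

From now on, therefore, $S=\mathbb T^d$ and $V_n$ is the trigonometric space. Case (A) is distinguished by its measure and by the evenness of the densities. The space $V_n$ is translation invariant, and $V_mV_n\subset V_{m+n}$.

We write $|s|$ for the maximum norm, $\|\cdot\|_p$ for the norm of $L_p(\mu)$, and $\|\cdot\|_E$ for the supremum norm on a set $E$. The closed cube and the closed complex polydisc with center $s$ and radius $r$ are $Q(s,r)$ and $\Delta(s,r)$. All cubes have radius at most 1. Positive constants $c$ and $C$ may depend on the density, on $K$ and on fixed parameters, but not on $n$ or on variable points and cubes.

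In case (A), $\mu(Q(s,r))$ is comparable to $\prod_j r(r+|\sin s_j|)$. So in both cases, for cubes $Q'\subset Q$ of radii $r'$ and $r$,

$$\mu(Q')\ge c\,(r'/r)^\nu\mu(Q),\qquad \mu(Q)\ge cr^\nu,\qquad \mu(Q(0,r))\le Cr^\nu. \tag{2}$$

Let $\bar x$ be a smooth density. A nonzero member of $V_n$ vanishes only on a null set. The duality theorem of [5] (see [4, Theorem 4.2 and the preceding remarks]) therefore gives

$$x_n=e^{u_n},\qquad u_n\in V_n.$$

Conversely, any feasible function of this form is $x_n$. We have $\int\bar xu_n\,d\mu=\int x_n\log x_n\,d\mu\ge-1/e$. Also $\int\bar x\max(u_n,0)\,d\mu\le\|\bar x\|_\infty\|x_n\|_1$, and $\|x_n\|_1=\|\bar x\|_1$. Hence

$$\int\bar x|u_n|\,d\mu\le C. \tag{3}$$

Put $D(x,y):=\int(x\log(x/y)-x+y)\,d\mu$ and $D_n:=D(\bar x,x_n)$, and let $e_n\ge0$ be the integrand of $D_n$. The constraints give the familiar identity [10]

$$D(\bar x,e^g)=D_n+D(x_n,e^g),\qquad g\in V_n,$$

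so $D_n\le D(\bar x,e^g)$. By [4, Lemma 2.2],

$$(x_n-\bar x)^2\le2(x_n+\bar x)e_n,\qquad \|x_n-\bar x\|_1^2\le CD_n. \tag{4}$$

The first lemma contains standard inequalities of Bernstein and Markov type; compare [8].

**LEMMA 2.1.** *Let $g\in V_n$ and $Q=Q(s,r)$.*

(a) *$|g|\le C\|g\|_Q$ on $\Delta(s,r/n)$.*

(b) *$|\nabla g|\le Cn^2r^{-1}\|g\|_Q$ on $Q$. Hence $g$ or $-g$ is at least $\frac12\|g\|_Q$ on some subcube of $Q$ of radius $cr/n^2$.*

(c) *$\|g\|_\infty\le(C/r)^{2dn}\|g\|_Q$.*

*Proof.* Take $s=0$, and first let $d=1$, allowing complex coefficients. Separating even and odd parts gives

$$g(z)=R_0(w)+\cos(z/2)R_1(w),\qquad w=\frac{\sin(z/2)}{\sin(r/2)},$$

with algebraic polynomials $R_i$ of degree at most $2n$. Bernstein's bound for the growth of a polynomial off $[-1,1]$ yields, for any $0<r<\pi$,

$$|g(z)|\le\Big(1+\frac{|\cos(z/2)|}{\cos(r/2)}\Big)\big|w+\sqrt{w^2-1}\big|^{2n}\,\|g\|_{[-r,r]}, \tag{5}$$

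where the branch of modulus at least 1 is used. For $r\le1$, this modulus is at most $1+C/n$ if $|z|\le r/n$ or if $z$ lies within $r/n^2$ of $[-r,r]$. It is at most $C/r$ for all real $z$. Apply these bounds in each variable in turn, and use Cauchy's inequality for (b). □

**LEMMA 2.2.** *For each integer $k\ge1$ there are $B_k\ge1$ and $c>0$ with the following property. Let $Q$ be a cube of radius $r$ with $\|\bar x\|_Q\ge B_kr^k$. Then every cube $Q'\subset Q$ of radius $\delta r$ contains a cube of radius $c\delta r$ on which $\bar x\ge c\delta^k\|\bar x\|_Q$.*

*Proof.* Let $T$ be the Taylor polynomial of $\bar x$ of degree $k-1$ at the center of $Q'$. For some constant $B$, we have $|\bar x-T|\le Br^k$ on $Q$ and $|\bar x-T|\le B(\delta r)^k$ on $Q'$. Equivalence of norms on polynomials of fixed degree gives $\|T\|_Q\le C\delta^{-k}\|T\|_{Q'}$. If $B_k$ is large enough, it follows that

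$$\|T\|_{Q'}\ge\frac{\delta^k\|\bar x\|_Q}{2C}\ge4B(\delta r)^k.$$

By Markov's inequality, $|T|\ge\frac12\|T\|_{Q'}$ on a subcube of $Q'$ of radius $c\delta r$. There $\bar x=|\bar x|\ge\frac14\|T\|_{Q'}$. □

**LEMMA 2.3.** *If $Q$ has radius $r$ and $\|\bar x\|_Q\ge B_kr^k$, then*

$$\|u_n\|_Q\le Cn^{2k+2\nu}r^{-\nu}/\|\bar x\|_Q.$$

*Proof.* Apply Lemma 2.2 to the subcube given by Lemma 2.1(b). We obtain a cube of radius $cr/n^2$ on which $\bar x|u_n|\ge cn^{-2k}\|\bar x\|_Q\|u_n\|_Q$. Now use (2) and (3). □

**LEMMA 2.4.** *Suppose that $\kappa\ge1$ and that all second partial derivatives of $u_n$ are bounded in modulus by $\kappa$ on $Q(s,\kappa^{-1/2})$. Then this cube contains a cube of half the radius on which $x_n\ge e^{-d^2/2}x_n(s)$.*

*Proof.* Among the $2^d$ such cubes with a vertex at $s$, choose one on which $\nabla u_n(s)\cdot(t-s)\ge0$. Apply Taylor's theorem. □

We also need $D_n$ to decay faster than $n^{-2}$ by some power of $n$.

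**LEMMA 2.5.** *$D_n=O(n^{-5/2})$.*

*Proof.* Set

$$h:=n^{-5/6},\qquad \lambda:=\Big(h^2+\sum_{i,j}(\partial_i\partial_j\bar x)^2\Big)^{1/2},\qquad y:=\bar x+h^2\lambda.$$

Since $\lambda\ge h$, the chain rule gives $h^{|\alpha|}|\partial^\alpha\lambda|\le C_\alpha\lambda$, where $|\alpha|$ denotes the order of the multi-index. We also have $h^{|\alpha|}|\partial^\alpha\bar x|\le C_\alpha y$. For $|\alpha|\ge3$ this follows from $y\ge h^3$, and for $|\alpha|=2$ it is immediate. For $|\alpha|=1$ it follows by expanding the inequalities $\bar x(s\pm hv)\ge0$ to second order, with $v$ a coordinate vector.

Thus $|\partial^\alpha\log y|\le C_\alpha h^{-|\alpha|}$ for $\alpha\ne0$. The Fourier coefficient of $\log y$ at $\xi\ne0$ is therefore $O((h|\xi|)^{-j})$ for every $j$. Its partial sum $g\in V_n$ satisfies $\|g-\log y\|_\infty=O(n^{-3})$. Using $\log t\le t-1$, we get

$$D_n\le D(\bar x,y)+O(n^{-3})\le h^4\int\frac{\lambda^2}{\bar x+h^2\lambda}\,ds+O(n^{-3}).$$

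It remains to show that the integral is $O(1/h)$. Fix $s$ and put $\lambda_0:=\lambda(s)$. Since $\lambda$ is Lipschitz uniformly in $h$, it is comparable to $\lambda_0$ on the Euclidean ball with center $s$ and radius $c\lambda_0$, for small $c$. By Vitali's covering lemma, it suffices to bound the integral over this ball by $C\lambda_0^d/h$.

If $\lambda_0\le2h$, the integrand is at most $\lambda/h^2\le C/h$. Otherwise there is a direction in which the second derivative of $\bar x$ has modulus at least $c\lambda_0$ throughout the ball. On each chord in this direction, the set $\{\bar x\le t\}$ has length at most $C\sqrt{t/\lambda_0}$. The integral over the chord is then at most

$$C\lambda_0^2\int_0^\infty\frac{\sqrt{t/\lambda_0}}{(t+h^2\lambda_0)^2}\,dt\le C\lambda_0/h.$$

Integrating over the chords completes the proof. □

## 3. Polynomial majorants.

To bound an integral $\int x_nw\,d\mu$, it is enough to find $F\in V_n$ with $F\ge w$ and $\int\bar xF\,d\mu$ under control. We need to do this when $w$ is roughly a fractional power of the second derivatives of $u_n$. The degree of $u_n$ is already as large as the constraints allow, and $w$ may vary over exponentially many orders of magnitude. The following theorem supplies a suitable $F$.

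**THEOREM 3.1** (Ohsawa and Takegoshi [15, Theorem 1]). *Let $X\subset\mathbb C^j$ be a pseudoconvex domain, let $\psi$ be plurisubharmonic on $X$, and let $Y=X\cap\{\zeta_j=a\}$. Every holomorphic $f$ on $Y$ with $\int_Y|f|^2e^{-\psi}<\infty$ has a holomorphic extension $\tilde f$ to $X$ with*

$$\int_X\frac{|\tilde f|^2e^{-\psi}}{(1+|\zeta_j-a|^2)^2}\le C\int_Y|f|^2e^{-\psi}.$$

*Here $C$ is absolute and the measures are Lebesgue measures. For $j=1$ the last integral means evaluation at $a$.*

The next argument is Demailly's approximation of a plurisubharmonic function by a Bergman kernel [12], arranged so that the kernel belongs to $V_n$. Let $h_K(y):=\max_{\xi\in K}\xi\cdot y$.

**LEMMA 3.2.** *Let $0<\theta<1$, and let $n$ be so large that $[-2,2]^d\subset(1-\theta)nK$. Let $\psi$ be a continuous, $2\pi\mathbb Z^d$-periodic, plurisubharmonic function on $\mathbb C^d$ such that $\psi(z)-\theta nh_K(\operatorname{Im}z)$ is bounded above. Then there is $F\in V_n$ with*

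$$e^{\psi(s)}\le F(s)\le Cr^{-2d}\sup_{\Delta(s,r)}e^{\psi}\qquad(s\in\mathbb R^d,\ 0<r\le1), \tag{6}$$

*where $C$ depends only on $d$.*

*Proof.* Regard $\psi$ as a function of $\zeta_j=e^{iz_j}$ on $(\mathbb C\setminus\{0\})^d$. Let $\mathcal H$ be the space of holomorphic functions on this domain for which

$$\|f\|^2:=\int|f|^2e^{-\psi}\prod_j(1+|\zeta_j|^2)^{-2}<\infty.$$

In the coordinates $\zeta_j=e^{y_j+is_j}$, Lebesgue measure multiplied by the last product is $\prod_j(2\cosh y_j)^{-2}\,dy\,ds$.

Suppose that $\zeta^\alpha$ occurs in the Laurent series of some $f\in\mathcal H$. Parseval's identity in $s$ and the growth condition on $\psi$ give

$$\int_{\mathbb R^d}\exp\Big(2\alpha\cdot y-\theta nh_K(y)-2\sum_j|y_j|\Big)dy<\infty.$$

The exponent is continuous and positively homogeneous, so it is nowhere positive. This says that $2\alpha\in\theta nK+[-2,2]^d\subset nK$. Hence $\mathcal H$ is finite dimensional. Since $K=-K$, the function $s\mapsto|f(e^{is})|^2$ belongs to $V_n$ for each $f\in\mathcal H$. For an orthonormal basis $(f_l)$, set

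$$F_0(s):=\sum_l|f_l(e^{is})|^2=\max_{\|f\|\le1}|f(e^{is})|^2 .$$

Fix $s$ and put $a_j=e^{is_j}$. Starting from the value 1 at $a$, apply Theorem 3.1 in each variable in turn. At the $j$th step use the plurisubharmonic weight $\psi+2\sum_{l<j}\log(1+|\zeta_l-a_l|^2)$. Since $1+|\zeta_j-a_j|^2\le3(1+|\zeta_j|^2)$, we obtain $f\in\mathcal H$ with $f(a)=1$ and $\|f\|^2\le C_de^{-\psi(s)}$. Thus $F:=C_dF_0\in V_n$ satisfies the first inequality in (6).

The second follows from the submean inequality for $|f(e^{iz})|^2$ on $\Delta(s,r)$, which gives $|f(e^{is})|^2\le Cr^{-2d}\|f\|^2\sup_{\Delta(s,r)}e^\psi$. □

We can now show that narrow peaks of $x_n$ carry little mass.

**THEOREM 3.3.** *Let $\bar x$ be a smooth density and $0<\beta<1$. There is a constant $C_0$, depending only on $d$ and $\beta$, such that for all large $n$ there is a continuous function $\kappa\ge n^4$ on $\mathbb T^d$ with the following properties. Write $Q_s:=Q(s,\kappa(s)^{-1/2})$.*

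(a) *For every $s$, all second partial derivatives of $u_n$ are bounded in modulus by $\kappa(s)$ on $Q_s$.*

(b) *$\int x_n\kappa^\beta\,d\mu\le n^{C_0}$, and $\kappa(s)^\beta\int_{Q_s}x_n\,d\mu\le n^{C_0}$ for every $s$.*

*Proof.* Multiplying $\bar x$ by a constant multiplies $x_n$ by the same constant, so we may assume $\bar x\le1$. Choose an integer $k>2d$ so large that the numbers

$$\varepsilon:=1/k,\qquad a:=1+\nu\varepsilon,\qquad\theta:=1-2d\varepsilon$$

satisfy $\beta(a+2\varepsilon)\le\theta$. Put $N:=n^{2k+2\nu+1}$.

Suppose that $\tau:=\bar x(s)>0$. Apply Lemma 2.3 to the cube with center $s$ and radius $(\tau/B_k)^\varepsilon$, and then apply Lemma 2.1(a). For large $n$, uniformly in $s$, we obtain

$$|u_n|\le N\tau^{-a}\quad\text{on }\Delta(s,2\tau^\varepsilon/N). \tag{7}$$

For $z\in\mathbb C^d$, let $W(z)$ be the least $w\ge1$ such that

$$|\partial^\alpha u_n(z)|\le\alpha!\,Nw^a(Nw^\varepsilon)^{|\alpha|}\quad\text{for all }\alpha. \tag{8}$$

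Explicitly,

$$\log W(z)=\max\Big\{0,\ \sup_\alpha\frac1{a+\varepsilon|\alpha|}\log\frac{|\partial^\alpha u_n(z)|}{\alpha!\,N^{1+|\alpha|}}\Big\}.$$

If $B$ is the sum of the moduli of the Fourier coefficients of $u_n$, then

$$|\partial^\alpha u_n(z)|\le Bn^{|\alpha|}e^{nh_K(\operatorname{Im}z)}.$$

So on each compact set all but finitely many terms in the supremum are negative. It follows that $\log W$ is continuous, periodic and plurisubharmonic. Since $a\ge1$, the function $\log W-nh_K(\operatorname{Im}z)$ is bounded above.

Let $F$ be given by Lemma 3.2 for $\psi=\theta\log W$. By (7) and Cauchy's inequalities, $W\le1/\tau$ on $\Delta(s,\tau^\varepsilon/N)$. Therefore (6) gives

$$F(s)\le CN^{2d}\tau^{-2d\varepsilon-\theta}=CN^{2d}/\bar x(s).$$

Thus $\bar xF\le CN^{2d}$ everywhere, and the constraints in $(\mathrm P_n)$ yield

$$\int x_nW^\theta\,d\mu\le\int x_nF\,d\mu=\int\bar xF\,d\mu\le CN^{2d}. \tag{9}$$

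Next we show that $W$ varies slowly. Put $w=W(z)$ and $R(z):=1/(4Nw^\varepsilon)$. Summing the Taylor series with the help of (8) gives $|u_n|\le2^dNw^a$ on $\Delta(z,2R(z))$. Hence, for $z'\in\Delta(z,R(z))$,

$$|\partial^\alpha u_n(z')|\le\alpha!\,2^dNw^a(4Nw^\varepsilon)^{|\alpha|}, \tag{10}$$

and so $W(z')\le4^kW(z)$. If $W(z')\le W(z)$, then $z\in\Delta(z',R(z'))$, and the roles of the two points can be exchanged. Consequently $W\ge4^{-k}W(z)$ throughout $\Delta(z,R(z))$.

Finally define $\kappa:=2^{d+5}N^3W^{a+2\varepsilon}$. Then $\kappa\ge n^4$ and $\kappa^{-1/2}\le R$, so (10) gives (a). Moreover, $\kappa(s)^\beta\le CN^3W(s')^\theta$ for all $s'\in Q_s$. By (9), both quantities in (b) are at most $CN^{2d+3}$. □

## 4. $L_p$ convergence.

Theorem 3.3 loses a fixed power of $n$. This is harmless where $\bar x$ is smaller than a sufficiently high power of $1/n$. Elsewhere we use the entropy bound of Lemma 2.5.

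Fix an integer $A\ge1$ and $0<\varepsilon<1/4$, and put

$$\ell:=\pi/\lceil n^{1+2\varepsilon}\rceil,\qquad h:=n^{-1+\varepsilon}.$$

Divide $\mathbb T^d$ into cubes of radius $\ell$, called *cells*. For a cell $Q$, let $2Q$ and $Q^*$ be the concentric cubes of radii $2\ell$ and $h$. Set

$$M_Q:=\|\bar x\|_{Q^*},\qquad m_Q:=\int_{2Q}x_n\,d\mu.$$

Call $Q$ *heavy* if $M_Q\ge n^{-A}$, and *light* otherwise. Throughout this section $n$ is large.

**LEMMA 4.1.** *For every cell, $m_Q\le C(M_Q+n^{-A})\mu(Q^*)$.*

*Proof.* Choose $c_0>0$ with $[-c_0,c_0]^d\subset K$, and an integer $L$ with $2L\varepsilon\ge A+\nu$. With $N=\lfloor c_0n/L\rfloor$, the Jackson kernel

$$J(t):=\prod_j\Big(\frac{\sin(Nt_j/2)}{N\sin(t_j/2)}\Big)^{2L}$$

belongs to $V_n$ and takes values in $[0,1]$. It is at least $1/2$ on $Q(0,2\ell)$ and at most $Cn^{-A-\nu}$ outside $Q(0,h)$. Translate $J$ to the center of $Q$ and use it in the constraints. This gives $m_Q\le2M_Q\mu(Q^*)+Cn^{-A-\nu}$. Finally, $\mu(Q^*)\ge cn^{-\nu}$ by (2). □

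**LEMMA 4.2.** *Suppose that $1<p\le\infty$ and $p'\ge\nu/2$. Given $A$, if $\varepsilon$ is small enough, then the $L_p$ norm of $x_n-\bar x$ over the union of the heavy cells is $O(n^{-\eta})$ for some $\eta>0$.*

*Proof.* Let $Q$ be a heavy cell with center $s$, and put $b:=1+\|u_n\|_{2Q}$. We first bound the derivatives of $u_n$ in terms of $b$.

The cube $Q(s,n^{-\varepsilon})$ contains $Q^*$, so Lemma 2.3 applies to it for any fixed $k>A/\varepsilon$. With Lemma 2.1(a), this gives $|u_n|\le n^{C_1}$ on $\Delta(s,n^{-1-\varepsilon})$ for some constant $C_1$.

Let $T$ be the Taylor polynomial of $u_n$ at $s$, of a fixed degree greater than $C_1/\varepsilon$. Since $\ell\le\pi n^{-1-2\varepsilon}$, we have $|u_n-T|\le1$ on $\Delta(s,3\ell)$. Then $\|T\|_{2Q}\le b$. Because its degree is fixed, $|T|\le Cb$ on $\Delta(s,3\ell)$, and the same follows for $u_n$. By Cauchy's inequalities,

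$$|\nabla u_n|\le Cb/\ell,\qquad|\partial_i\partial_ju_n|\le Cb/\ell^2\qquad\text{on }2Q. \tag{11}$$

Apply Lemma 2.4 at a point where $x_n$ attains its maximum on $Q$. It gives $\|x_n\|_Q\le Cm_Q/\mu(Q')$ for some cube $Q'\subset2Q$ of radius $c\ell/\sqrt b$. Also $m_Q\le CM_Q\mu(Q^*)$ by Lemma 4.1. The two lower bounds in (2) now yield

$$\|x_n\|_Q\le Cm_Q(b/\ell^2)^{\nu/2},\qquad\|x_n\|_Q\le C(bh^2/\ell^2)^{\nu/2}. \tag{12}$$

*Cells with $b>n^\varepsilon$.* By (11), $|u_n|\ge b/2$ on a subcube of $2Q$ of radius $c\ell$. Apply Lemma 2.2 to this subcube of $Q^*$, with $k=2A$. We obtain a smaller cube, of measure at least $cn^{-3\nu\varepsilon}\mu(Q^*)$, on which also $\bar x\ge cn^{-6A\varepsilon}M_Q$.

On that cube $|\log\bar x|\le C\log n$, so $v:=u_n-\log\bar x$ satisfies $|v|\ge b/4$. Hence

$$e_n=\bar x(e^v-1-v)\ge\bar x(|v|-1)\ge\bar xb/8$$

there. Integrating gives

$$M_Q\,\mu(Q^*)\,b\le Cn^{(6A+3\nu)\varepsilon}\int_{2Q}e_n\,d\mu. \tag{13}$$

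Since $\nu/(2p')\le1$, the first bound in (12) gives

$$\|x_n\|_{L_p(Q)}\le m_Q^{1/p}\|x_n\|_Q^{1/p'}\le Cm_Q\,b/\ell^2\le CM_Q\mu(Q^*)\,b/\ell^2.$$

The same upper bound holds for $\|\bar x\|_{L_p(Q)}\le M_Q\mu(Q^*)^{1/p}$, because $\mu(Q^*)^{-1/p'}\le Ch^{-2}$. The cubes $2Q$ have bounded overlap. Summing and using (13) and Lemma 2.5, the $L_p$ norm of $x_n-\bar x$ over all these cells is at most

$$Cn^{(6A+3\nu)\varepsilon}\ell^{-2}D_n\le Cn^{(6A+3\nu+4)\varepsilon-1/2}.$$

*Cells with $b\le n^\varepsilon$.* Here the second bound in (12) gives $x_n\le Cn^{4\nu\varepsilon}$. If $p<\infty$, then (4) and Lemma 2.5 bound the integral of $|x_n-\bar x|^p$ over these cells by

$$Cn^{4\nu\varepsilon(p-1)}\|x_n-\bar x\|_1\le Cn^{4\nu\varepsilon(p-1)-5/4}.$$

If $p=\infty$, then $\nu\le2$. On such a cell $x_n\le Cn^{8\varepsilon}$, and (11) gives $|\nabla(x_n-\bar x)|\le Cn^{1+11\varepsilon}$. Put $\tau:=\min\{1,\|x_n-\bar x\|_Q\}$. Then $|x_n-\bar x|\ge\tau/2$ on a subcube of $Q$ of radius $c\tau n^{-1-11\varepsilon}$. By (2) and (4), $D_n\ge c\tau^4n^{-2-30\varepsilon}$. Thus $\tau^4\le Cn^{30\varepsilon-1/2}$.

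For small $\varepsilon$, each of the three final bounds is a negative power of $n$. □

A *zero of infinite order* of $\bar x$ is a point where $\bar x$ and all its derivatives vanish. The substitution of §2 carries nonzero Taylor series to nonzero Taylor series, so it creates no such zeros.

**THEOREM 4.3.** *In case* (T) *or* (A)*, let $\bar x$ be a smooth density and $1\le p\le\infty$. Suppose that either*

(a) *$p'>\nu/2$, or*

(b) *$p'=\nu/2$ and $\bar x$ has no zero of infinite order.*

*Then $\|x_n-\bar x\|_p=O(n^{-\eta})$ for some $\eta>0$.*

*Proof.* For $p=1$, use (4) and Lemma 2.5. Assume $p>1$.

(a) Choose $\beta<1$ so close to 1 that

$$\nu/2-\beta^2\le\beta(p'-1),$$

and take $C_0$ and $\kappa$ from Theorem 3.3. Choose $A$ so large that

$$B:=(1-\beta)A-C_0>C_0(p'-1).$$

Then choose $\varepsilon$ as in Lemma 4.2. That lemma disposes of the heavy cells. On the light cells $\bar x<n^{-A}$, so it remains to estimate $x_n$ there.

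Let $s$ lie in a light cell $Q$, and put $m:=\int_{Q_s}x_n\,d\mu$. Since $\kappa\ge n^4$, we have $Q_s\subset2Q$. Lemma 4.1 gives $m\le Cn^{-A}$, and Theorem 3.3(b) gives $m\le n^{C_0}\kappa(s)^{-\beta}$. Take the geometric mean of these bounds with weights $1-\beta$ and $\beta$. By Theorem 3.3(a), Lemma 2.4 and (2),

$$x_n(s)\le Cm\,\kappa(s)^{\nu/2}\le Cn^{-B}\kappa(s)^{\nu/2-\beta^2}\le Cn^{-B}\kappa(s)^{\beta(p'-1)}.$$

If $p=\infty$, this finishes the proof. Otherwise $(p'-1)(p-1)=1$, so the integral of $x_n^p$ over the light cells is at most

$$Cn^{-B(p-1)}\int x_n\kappa^\beta\,d\mu\le Cn^{C_0-B(p-1)}.$$

The exponent is negative by the choice of $A$.

(b) By compactness, there are $k$ and $c>0$ such that $\max_{|\alpha|\le k}|\partial^\alpha\bar x|\ge c$ everywhere. Taylor's theorem gives $M_Q\ge ch^k$ for every cell. With $A=k+1$, all cells are heavy for large $n$, and Lemma 4.2 applies. □

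*Note.* By (4) and Lemma 2.5, $\sum_n\|x_n-\bar x\|_1<\infty$. Thus $x_n\to\bar x$ almost everywhere for every smooth density, in spite of the peaks constructed next.

## 5. Spurious peaks.

We shall choose the estimate first, with a peak already in it, and then find a smooth density with the same moments. Both the possible mass and the possible sharpness of the peak are governed by one quantity.

For a compact set $E\subset\mathbb T^d$ with nonempty interior, and a nonempty open set $\Omega$, define

$$G_E(a):=\sup\Big\{\frac1n\log|g(a)|:\ n\ge1,\ g\in V_n,\ \|g\|_E\le1\Big\},$$

$$\Gamma(\Omega):=\inf_{E\subset\Omega}\ \sup_{a\in\mathbb T^d}G_E(a).$$

The function $G_E$ is a trigonometric form of Siciak's extremal function [16]. Such functions also describe the growth of Christoffel–Darboux kernels, which is used in [2] to detect mass lying off the support of a measure.

By Lemma 2.1(c), $G_E$ is bounded. It vanishes on $E$, and by the Weierstrass theorem it is positive off $E$. Since $G_E\ge G_{\overline\Omega}$ for $E\subset\Omega$, we have $0<\Gamma(\Omega)<\infty$ whenever $\Omega$ is not dense.

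**LEMMA 5.1.** *Let $E'$ be a finite union of cubes, and let $k\ge0$ be an integer. Suppose that a linear functional $L$ on $V_n$ satisfies $|L(g)|\le\tau\|g\|_{E'}$. Then there is a smooth $f$, supported in $E'$, such that*

$$L(g)=\int fg\,d\mu\quad(g\in V_n),\qquad\|f\|_{C^k}\le Cn^{2k+2\nu}\tau.$$

*Proof.* Consider the convex set of functionals on $V_n$ represented by smooth functions $f$ supported in $E'$ with $\|f\|_{C^k}\le1$. Given $g$, choose a cube of $E'$ on which $\|g\|_{E'}$ is attained, and place a bump function on the subcube supplied by Lemma 2.1(b). This shows that the support function of our set is at least $cn^{-2k-2\nu}\|g\|_{E'}$. By separation in finite dimensions, the set contains the open ball of radius $cn^{-2k-2\nu}$ in the dual norm. □

**PROPOSITION 5.2.** *Let $y$ be a smooth density whose support $E$ lies in an open set $\Omega$. Let $a\notin E$ and $\gamma:=G_E(a)$. In case* (A)*, assume that $a=0$, that $\Omega=\mathbb T^d\setminus\{0\}$, and that $y$ is even. Let $\mathcal N$ be an open $C^k$ ball about $y$.*

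*For all large $n$ there is a smooth density $y_n\in\mathcal N$, with support in $\Omega$ and even in case* (A)*, whose $n$th best entropy estimate $z_n$ has whichever one of the following properties we prescribe.*

(a) *For a given $\eta>0$ and all $1\le p\le\infty$,*

$$\frac1n\log\|z_n\|_p\ge\Big(\frac\nu{2p'}-1\Big)\gamma-\eta,\qquad\frac1n\log z_n(a)\ge\Big(\frac\nu2-1\Big)\gamma-\eta.$$

(b) *Provided that $\Omega=\mathbb T^d\setminus\{a\}$, we have $\|z_n\|_p\ge e^{cn}$ whenever $p'\le\nu/2$, with $c>0$ independent of $n$.*

*Proof.* By translation, take $a=0$. In case (A), all the functions and sets below can be chosen invariant under changes of sign of the coordinates, by averaging or taking unions. Fix

$$0<\delta<\frac{\gamma}{4(k+\nu+1)},$$

and for (a) require also $(1+\nu)\delta<\eta$.

*Step 1: a background density.* Choose $l$ and $g_0\in V_l$ with $\|g_0\|_E\le1$ and $|g_0(0)|>e^{(\gamma-\delta)l}$. Choose a trigonometric polynomial $\phi_0\ge0$ with $\phi_0<1/2$ on $E$ and $\phi_0>1$ outside $\Omega\setminus\{0\}$. Put

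$$\phi:=\phi_0+\tfrac12g_0^{2i},\qquad q:=2il,\qquad\sigma(s):=\sum_j(1-\cos s_j).$$

Fix $i$ so large that $\phi,\sigma\in V_q$ and $\phi(0)\ge e^{(\gamma-\delta)q}$. We have

$$E\subset\{\phi<1\},\qquad\{\phi\le1\}\subset\Omega\setminus\{0\}.$$

Let $\chi:=\exp(-\sigma/(1-\phi))$ where $\phi<1$, and $\chi:=0$ elsewhere. This function is smooth, and so is $y/\chi$, extended by zero. Add a small positive constant to $y/\chi$ and approximate its logarithm in $C^k$. This produces a trigonometric polynomial $g_1$ such that

$$y_\infty:=\chi e^{g_1}\in\mathcal N.$$

Fix also a smooth function $0\le\vartheta\le1$, with support in $\Omega\setminus\{0\}$, that equals 1 near $\{\phi\le1\}$.

*Step 2: the estimate.* Put

$$j:=\lfloor n/q\rfloor-1,\qquad\Sigma(t):=1+t+\dots+t^j,\qquad\kappa:=\Sigma(\phi(0)).$$

Then $ce^{(\gamma-\delta)n}\le\kappa\le e^{Cn}$. Let $m:=e^{-(\gamma+\delta)n}$ for (a), and $m:=e^{-(\gamma-2\delta)n}$ for (b). With $H:=\log(m\kappa^{\nu/2})=O(n)$, define

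$$z_n:=\exp\{g_1-(\sigma-H/\kappa)\Sigma(\phi)\}.$$

For large $n$, $\log z_n\in V_n$.

Comparing coefficients gives $\Sigma^{(r)}\le r!\,\Sigma^{r+1}$ on $[0,\infty)$ for every integer $r\ge0$. On the support of $\vartheta$ we have $\sigma-H/\kappa\ge c$. So each derivative of $\vartheta z_n$ is bounded by a fixed polynomial in $\Sigma(\phi)$ times $e^{-c\Sigma(\phi)}$, and hence is bounded uniformly in $n$. Since $\vartheta z_n\to y_\infty$ pointwise, the Arzelà–Ascoli theorem gives

$$\vartheta z_n\to y_\infty\quad\text{in }C^k. \tag{14}$$

For $|s|\le1/n$, the ratio $\Sigma(\phi(s))/\kappa$ lies between $(1-C|s|)^j$ and $(1+C|s|)^j$. Let $B:=Q(0,n\kappa^{-1/2})$, on which $\vartheta=0$ for large $n$. On $B$ we have $(H/\kappa)\Sigma(\phi)=H+o(1)$. Therefore $z_n\le Ce^H$ on $B$, and $z_n\ge ce^H$ on $Q(0,\kappa^{-1/2})$. By (2),

$$m':=\int_Bz_n\,d\mu\le Cn^\nu m,\qquad\|z_n\|_p\ge cm\kappa^{\nu/(2p')},\qquad z_n(0)\ge cm\kappa^{\nu/2}. \tag{15}$$

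These lower bounds give (a) for the first choice of $m$. They give (b) for the second, since then $m\kappa\ge ce^{\delta n}$.

Outside $B$, we have $\sigma\ge cn^2/\kappa\ge2|H|/\kappa$, and so $\log z_n\le C-\frac12\sigma\Sigma(\phi)$. If in addition $|s|\le1/n$, then $\sigma\Sigma(\phi)\ge cn^2$. If instead $|s|>1/n$ and $\vartheta(s)\ne1$, then $\phi(s)\ge1+c$, so $\sigma\Sigma(\phi)\ge cn^{-2}(1+c)^j$. Thus

$$(1-\vartheta)z_n\le e^{-cn^2}\quad\text{outside }B. \tag{16}$$

*Step 3: removing the peak without changing the moments.* Choose a finite union of cubes $E'\subset\{\phi<1\}$ containing $E$ in its interior. Choose a cube $Q_0$ centered at 0 with $E+Q_0\subset E'$.

Let $g\in V_n$ and $\|g\|_{E'}\le1$. Apply the definition of $\gamma$ to the translates $g(\cdot+t)$ with $t\in Q_0$, and use Lemma 2.1. This gives

$$\|g\|_{Q_0}\le e^{\gamma n},\qquad\|\nabla g\|_{Q_0}\le Cn^2e^{\gamma n},\qquad\|g\|_\infty\le e^{Cn}. \tag{17}$$

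For (a), set $v:=0$. For (b), put $r:=e^{-3\delta n}$. Take a fixed even, nonnegative, nonzero smooth function $v_0$ on $\mathbb R^d$, supported in $[-1,1]^d\setminus\{0\}$. Let $v$ be the multiple of $v_0(s/r)$ with $\int v\,d\mu=m'$. Its support lies in $\Omega$. By the choice of $\delta$, for large $n$,

$$B\subset Q(0,r),\qquad\|v\|_{C^k}\le Cm'r^{-\nu-k}\to0.$$

Consider the functional

$$L(g):=\int\big((1-\vartheta)z_n-v\big)g\,d\mu.$$

By (16) and (17), the contribution of $(1-\vartheta)z_n$ outside $B$ is $O(e^{-cn^2})$. The rest is at most $m'e^{\gamma n}$ in modulus for (a). For (b) it is at most $Cm'rn^2e^{\gamma n}$, since $z_n1_B$ and $v$ have the same mass and are supported in $Q(0,r)$. In either case (15) gives

$$|L(g)|\le Cn^{\nu+2}e^{-\delta n}\|g\|_{E'}\qquad(g\in V_n).$$

Represent $L$ by a function $f$ as in Lemma 5.1, so that $\|f\|_{C^k}\to0$. Define

$$y_n:=\vartheta z_n+v+f.$$

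By (14), $y_n\to y_\infty$ in $C^k$, so $y_n\in\mathcal N$ for large $n$. It is then nonnegative as well, since $f$ is supported in $E'$, where $y_\infty$ has a positive minimum. Its support lies in $\Omega$. Finally, $\int y_ng\,d\mu=\int z_ng\,d\mu$ for all $g\in V_n$. As $\log z_n\in V_n$, the $n$th estimate of $y_n$ is $z_n$. □

For a nonempty open set $\Omega$, take the $C^\infty$ closure of the set of smooth densities with support in $\Omega$ (even ones in case (A)), and remove the zero function. Call the result $\mathcal X(\Omega)$. It is open in a complete metric space, so it is a Baire space. A property is *generic* if it holds on a dense $G_\delta$ subset. Strict positivity on $\Omega$ is generic, since positivity on any given compact subset is an open dense condition.

For fixed $n$, the map $\bar x\mapsto x_n$ is continuous into $C(\mathbb T^d)$. Indeed, the map from $g\in V_n$ to the moments of $e^g$ is injective and has a positive definite Jacobian, so its inverse is continuous.

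**THEOREM 5.3.** *In case* (T) *or* (A)*, suppose that $p'\le\nu/2$, and let $0<\varepsilon_n\to0$. There is a smooth density, vanishing only at the origin, such that $\|x_n\|_p>e^{\varepsilon_nn}$ for infinitely many $n$.*

*Proof.* Let $\Omega=\mathbb T^d\setminus\{0\}$. For each $N$, the set

$$\{\bar x\in\mathcal X(\Omega):\ \|x_n\|_p>e^{\varepsilon_nn}\text{ for some }n\ge N\}$$

is open, and it is dense by Proposition 5.2(b). Take a member of all these sets that is positive on $\Omega$. □

Beyond the critical exponent, Theorem 4.3 and Proposition 5.2 give matching bounds.

**THEOREM 5.4.** *In case* (T)*, let $d\ge3$, and let $\Omega$ be nonempty, open and not dense. For generic $\bar x\in\mathcal X(\Omega)$ and all $d/(d-2)\le p\le\infty$,*

$$\limsup_{n\to\infty}\frac1n\log\|x_n\|_p=\Big(\frac d{2p'}-1\Big)\Gamma(\Omega). \tag{18}$$

*For generic $\bar x$, moreover, $\limsup_n x_n(a)^{1/n}>1$ on a dense subset of $\mathbb T^d\setminus\overline\Omega$. The inequality $\le$ in* (18) *holds for every smooth density that is positive on $\Omega$.*

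*Proof.* Suppose that $\bar x>0$ on $\Omega$. Let $E\subset\Omega$ be compact with nonempty interior, and put $\gamma:=\sup_aG_E(a)$. Lemma 2.3 with $k=1$ gives $\|u_n\|_E\le Cn^{2+2\nu}$. By the definition of $\gamma$ and Bernstein's inequality, the second derivatives of $u_n$ are bounded on $\mathbb T^d$ by

$$\kappa:=Cn^{4+2\nu}e^{\gamma n}.$$

Let $1\le q<d/(d-2)$. By Theorem 4.3, $\|x_n\|_q$ is bounded. Lemma 2.4 therefore gives $\|x_n\|_\infty\le C\kappa^{d/(2q)}$, and so

$$\|x_n\|_p\le\|x_n\|_q^{q/p}\|x_n\|_\infty^{1-q/p}\le C\kappa^{(d/2)(1/q-1/p)}.$$

Letting $q\uparrow d/(d-2)$ and taking the infimum over $E$ proves the upper bound in (18).

For $p=d/(d-2)$ the lower bound follows from $\|x_n\|_p\ge\|\bar x\|_1$. Now fix $p>d/(d-2)$, an integer $N$, and a number $\rho$ less than the right side of (18). The set of $\bar x$ with $\|x_n\|_p>e^{\rho n}$ for some $n\ge N$ is open. It is dense by Proposition 5.2(a), because $\sup_{a\notin E}G_E(a)\ge\Gamma(\Omega)$ for every support $E\subset\Omega$. Intersect these sets over all $N$ and rational $p$ and $\rho$. The lower bound extends to the remaining $p$ because $\|x_n\|_p$ increases with $p$.

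Finally, fix $a\notin\overline\Omega$. The same argument, with the pointwise bound in Proposition 5.2(a), shows that generically

$$\limsup_{n\to\infty}\frac1n\log x_n(a)\ge\Big(\frac d2-1\Big)G_{\overline\Omega}(a)>0.$$

Intersect over a countable dense set of such points. □

## 6. Consequences for the classical problems.

We now return to the original variables. Theorem 4.3(a), together with Theorem 5.3 for $\varepsilon_n=n^{-1/2}$, gives the criterion announced in §1.

**COROLLARY 6.1.** *For $1\le p\le\infty$, the following are equivalent.*

(a) *$\|x_n-\bar x\|_p\to0$ for every smooth density.*

(b) *$\sup_n\|x_n\|_p<\infty$ for every smooth density with exactly one zero.*

(c) *$1-1/p<2/d$ in the trigonometric problem, or $1-1/p<1/d$ in the algebraic problem.*

In particular, mean square convergence holds for all smooth densities exactly when $d\le3$ on the torus, and exactly when $d=1$ on the cube. Uniform convergence is the critical case when $\nu=2$, and Theorems 4.3(b) and 5.3 then read as follows.

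**COROLLARY 6.2.** *Consider the algebraic problem on $[0,1]$ or the trigonometric problem on $\mathbb T^2$. The estimates converge uniformly for every smooth density without zeros of infinite order, and hence for every real analytic density. There is a smooth density with a single zero whose estimates are not uniformly bounded.*

*Example.* In case (T), suppose that $K$ contains the first coordinate vector. Let $\Omega=\{|s_1|<r\}$ with $0<r<\pi$, and let $E=\{|s_1|\le\rho\}$ with $\rho<r$. Applying (5) to powers of $g$ gives $\sup_aG_E(a)\le2\log\cot(\rho/4)$. The Chebyshev polynomials $T_{2n}(\sin(s_1/2)/\sin(\rho/2))$ show that equality holds. Thus $\Gamma(\Omega)=2\log\cot(r/4)$. For $d\ge3$ and generic $\bar x\in\mathcal X(\Omega)$,

$$\limsup_{n\to\infty}\|x_n\|_\infty^{1/n}=\big(\cot(r/4)\big)^{d-2}.$$

Taking $d=3$ and $r=\pi/2$ gives the value $1+\sqrt2$ quoted in §1.

*Notes.* (1) The number $d/(d-2)$ is the exponent that Sobolev's inequality would give if the Fisher information $\int|\nabla x_n|^2/x_n$ were bounded. A smooth density on the torus has finite Fisher information, since $|\nabla\bar x|^2\le C\bar x$. Theorem 5.3 shows that, for $d\ge3$, the Fisher information of its estimates can nevertheless be unbounded.

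(2) The peaks can be removed by a small change in the data. At stage $n$, add the moments of the constant $1/n$, so that the density being estimated is $y=\bar x+1/n$. In the torus variables, $|\partial^\alpha\log y|\le C_\alpha n^{|\alpha|/2}$ for $\alpha\ne0$. The uniform distance from $\log y$ to $V_n$ therefore decays faster than every power of $n$. Also $\|g\|_\infty\le Cn^{2\nu}\|g\|_1$ on $V_n$, by Lemma 2.1(b). Theorem 4.12 of [4] then shows that the modified estimates converge uniformly to $\bar x$, for every smooth density and every $d$.

(3) Two questions are not settled here. The proof of Theorem 4.3(a) uses only finitely many derivatives of $\bar x$ for each $p$, but we have not found the least number needed. Our counterexamples all have zeros of infinite order, and we do not know the exact range of $p$ for real analytic densities when $\nu\ge3$.
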